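# The Price of Anarchy of Distributed RAN Slicing with Common Leasing Prices Is at Most 1.41

Claude

*Autonomous unpublished manuscript*

***Abstract*—D'Oro, Restuccia, Melodia and Palazzo modeled radio access network (RAN) slicing among $M$ operators as a splittable congestion game. They bounded its *Price of Anarchy* (PoA) by $(3M+1)/(2M+2)$, which tends to $3/2$. The constant $3/2$ is known to be tight for general affine splittable games. In this paper, we show that it is not tight for the slicing game, in which congestion is linear, all operators can use all radio heads, and each operator multiplies a common price list by its own weight. First, we prove that the PoA is at most $1.41$ for any number of operators and radio heads. Then, we show that the earlier bound can be strictly lowered for every $M\ge2$, and that the worst-case PoA of two operators is exactly an algebraic number, $1.1541\ldots$. Finally, we construct instances with many operators whose PoA exceeds $1.3598$. The exact worst case over all $M$ remains open.**

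## I. Introduction

RAN slicing lets a telco operator lease its remote radio heads (RRHs) to competing mobile virtual network operators (MVNOs). In the distributed scheme of D'Oro *et al.* [1], each MVNO splits its users among the RRHs so as to minimize its own congestion and leasing costs. The algorithms in [1] converge to the unique *Nash equilibrium* (NE) of this game. Their efficiency is therefore measured by the PoA, the ratio between the total cost at the NE and the minimum total cost. Theorem 5 of [1] states that

$$\mathrm{PoA}\le\frac{3M+1}{2M+2}<\frac32. \tag{1}$$

**Challenges.** Bound (1) coincides with the bound of Cominetti *et al.* [2] for general affine splittable games, and Roughgarden and Schoppmann [3] proved that its limit $3/2$ is tight in that class. If all MVNOs weigh prices equally, the PoA is at most $4/3$ [4], [5], but that result requires common cost functions. An improvement of (1) for arbitrary weights must use the way in which the MVNOs differ. The proof of (1) cannot do so, since it examines each RRH in isolation.

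**Contributions.** We exploit the fact that all MVNOs rank the RRHs by the same prices. For the game of [1], with arbitrary demands, capacities, nonnegative prices and nonnegative weights, we prove the following.

1. The PoA is at most $1.41$ (Theorem 5). This is below (1) for all $M\ge11$.
2. For every $M\ge2$, the worst-case PoA is strictly below (1). For $M=2$ it equals $1.1541\ldots$, whereas (1) gives $7/6$ (Theorem 6).
3. The worst-case PoA over all $M$ exceeds $1.3598$ (Theorem 7). Thus the bound $4/3$ fails for unequal weights.

The main idea is to assign shadow prices to all RRHs jointly, through a fixed point. This leaves a deficit at each RRH. We bound it by comparing that RRH with the ones that determine the shadow costs of its users.

**Paper Organization.** Section II recalls the game and Section III presents the bounds. Section IV discusses related work and Section V concludes. The longer proofs are in the Appendix.

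## II. RAN Slicing as a Congestion Game

There are $M$ MVNOs and finitely many RRHs. RRH $r$ has a capacity $N_r>0$ and a price $p_r\ge0$. MVNO $m$ has a demand $n_m>0$ and a weight $\pi_m\ge0$. It chooses $\xi_{m,r}\ge0$ with $\sum_r\xi_{m,r}=n_m$, at cost

$$c_m(\boldsymbol\xi)=\sum_r\xi_{m,r}\Big(\frac1{N_r}\sum_i\xi_{i,r}+\eta_{m,r}\Big),\qquad \eta_{m,r}=\pi_mp_r. \tag{2}$$

These are equations (9)–(11) and (15) of [1]. Our proofs use the product form of $\eta_{m,r}$, and we claim nothing for arbitrary matrices $(\eta_{m,r})$.

We number the MVNOs so that $\pi_1\le\dots\le\pi_M$. Let $C^{\rm NE}$ be the value of $\sum_mc_m$ at the NE and $C^{\rm OPT}$ its minimum, so that $\mathrm{PoA}=C^{\rm NE}/C^{\rm OPT}$. Let $\mathcal P(M)$ be the supremum of the PoA over all instances with $M$ MVNOs. Table I collects the remaining notation, and $x^+=\max\{x,0\}$.

**Table I. Summary of Notation**

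| Variable | Description |
|---|---|
| $u_{m,r}=\xi_{m,r}/N_r$ | Share of MVNO $m$ on RRH $r$ at the NE |
| $\ell_r=\sum_mu_{m,r}$ | Congestion level of RRH $r$ at the NE |
| $\lambda_m$ | Marginal cost of MVNO $m$ at the NE |
| $w_{m,r}=\lambda_m-\eta_{m,r}$ | Marginal cost net of the weighted price |
| $h_r,\ \mu_m$ | Shadow price of RRH $r$, shadow cost of MVNO $m$ |
| $\gamma,\ \kappa=1-\gamma$ | Reciprocal of the target bound, and its complement |

**Proposition 1** (NE conditions). *A feasible profile is the NE if and only if there are numbers $\lambda_m$ such that*

$$u_{m,r}=(w_{m,r}-\ell_r)^+\quad\text{for all } m,r. \tag{3}$$

*At the NE, $p_q\le p_r$ implies $\ell_q\ge\ell_r$.*

*Proof:* The cost $c_m$ is convex in the strategy of $m$, with partial derivatives $\ell_r+u_{m,r}+\eta_{m,r}$. Hence (3) is the optimality condition of each MVNO. If $p_q\le p_r$ and $\ell_q<\ell_r$, then (3) gives $u_{m,q}\ge u_{m,r}$ for all $m$. Summing over $m$ gives a contradiction. ∎

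Conversely, for any positive numbers $\lambda_m$, the equation $\ell_r=\sum_m(w_{m,r}-\ell_r)^+$ has a unique solution, which is continuous in $w$. The resulting shares form the NE for the demands $n_m=\sum_rN_ru_{m,r}$. We build our examples in this way.

## III. Nash Equilibrium Analysis

### A. Shadow Prices

Fix $\gamma\in(0,1)$. Given numbers $\mu_m$, define the *surplus* of MVNO $m$ on RRH $r$ as

$$e_{m,r}=\mu_m-\gamma\eta_{m,r}-\ell_r. \tag{4}$$

The next statement is a form of weak duality, a standard tool in PoA analysis [7]–[9].

**Proposition 2** (Dual certificate). *Suppose that $\mu_m\le h_r+\eta_{m,r}$ for all $m,r$, and that*

$$\frac{h_r^2}4\le\kappa\ell_r^2+\sum_mu_{m,r}e_{m,r}\quad\text{for all } r. \tag{5}$$

*Then $\mathrm{PoA}\le1/\gamma$.*

*Proof:* Any load $Y$ on RRH $r$ satisfies $Y^2/N_r\ge h_rY-N_rh_r^2/4$. Therefore
$$C^{\rm OPT}\ge\sum_mn_m\mu_m-\sum_rN_rh_r^2/4.$$
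Substituting $n_m=\sum_rN_ru_{m,r}$ and $C^{\rm NE}=\sum_rN_r(\ell_r^2+\sum_mu_{m,r}\eta_{m,r})$ gives

$$C^{\rm OPT}-\gamma C^{\rm NE}\ge\sum_rN_r\Big(\kappa\ell_r^2+\sum_mu_{m,r}e_{m,r}-\frac{h_r^2}4\Big)\ge0.\qquad∎$$

The choice $\mu_m=\lambda_m$ and $h_r=\max_mw_{m,r}^+$ leads to (1). We use different choices.

### B. A Bound Independent of the Number of MVNOs

In this subsection $\gamma=1/1.41$, so $\kappa=41/141>0.29078$. We first choose shadow prices that ignore all negative surpluses.

**Proposition 3** (Existence of shadow prices). *There are numbers $h_r\ge\ell_r$ such that, with $\mu_m=\min_r(h_r+\eta_{m,r})$,*

$$\frac{h_r^2}4=\frac9{32}\ell_r^2+\sum_mu_{m,r}e_{m,r}^+\quad\text{for all } r. \tag{6}$$

*Proof:* Consider the continuous map that sends $\mathbf h$ to the vector with entries $2(\frac9{32}\ell_r^2+\sum_mu_{m,r}e_{m,r}^+)^{1/2}$. Since $e_{m,r}\le h_r+\eta_{m,r}$, it maps the cube $\{0\le h_r\le B\}$ into itself for large $B$. Brouwer's theorem gives a fixed point, and (6) implies $h_r\ge\ell_r$. ∎

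The key step shows that the ignored terms are small, however many MVNOs share the RRH.

**Proposition 4** (Deficit bound). *For the shadow prices of Proposition 3, every RRH $r$ satisfies*

$$\sum_mu_{m,r}(-e_{m,r})^+\le0.0095\,\ell_r^2.$$

The proof is given in Appendix A.

**Theorem 5** (The PoA is at most 1.41). *Every instance of game (2) satisfies $\mathrm{PoA}\le1.41$.*

*Proof:* By (6) and Proposition 4,
$$h_r^2/4\le\Big(\frac9{32}+0.0095\Big)\ell_r^2+\sum_mu_{m,r}e_{m,r}.$$
Since $\frac9{32}+0.0095=0.29075<\kappa$, Proposition 2 applies. ∎

For $M=20$, the number of MVNOs in the simulations of [1], the guarantee drops from $61/42\approx1.452$ to $1.41$.

### C. A Fixed Number of MVNOs

For $M\le10$, bound (1) is below $1.41$. A second certificate shows that it is not tight in this range either.

**Theorem 6** (Fixed $M$). *For game (2):*

*(i) $\mathcal P(M)<\frac{3M+1}{2M+2}$ for every $M\ge2$.*

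*(ii) $\mathcal P(2)=1+5y_0^2=1.1541\ldots$, where $y_0=0.17558\ldots$ is the positive root of*
$$375y^4+100y^3+35y^2+40y-9=0.$$

The proof is given in Appendix B.

### D. A Lower Bound

**Theorem 7** (The PoA can exceed 4/3). *For game (2), $\sup_M\mathcal P(M)>1.3598$. Three RRHs suffice.*

The construction is given in Appendix C.

## IV. Related Work

The closest result is Theorem 5 of D'Oro *et al.* [1]. It extends to MVNO-specific prices the bound $(3M+1)/(2M+2)$ of Cominetti, Correa and Stier-Moses [2]. The latter authors also showed that splittable games on general networks can have a PoA above $4/3$. Harks [6] refined the analysis for nonlinear costs. Roughgarden and Schoppmann [3] determined the worst case over all splittable congestion games, which is $3/2$ for affine costs. Theorem 5 shows that this value cannot be approached within the slicing game.

Bhaskar, Fleischer and Huang [4] proved that, on series-parallel networks with common terminals and common costs, a splittable equilibrium costs no more than the nonatomic one. With the bound of Roughgarden and Tardos [5], this gives $4/3$ when all weights $\pi_m$ are equal. Theorem 7 shows that this assumption cannot be dropped.

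Duality proofs of PoA bounds appear in the work of Bilò [7], Kulkarni and Mirrokni [8], and Nguyen [9], and Proposition 2 belongs to that line. To our knowledge, the fixed point (6) and the induction behind Proposition 4 are new. Our examples reuse two known devices: a resource of almost constant cost, as in Pigou's example [5], and a large player placed next to many small ones, as in [2], [3].

## V. Conclusions

We have shown that the worst-case PoA of the slicing game with common prices lies between $1.3598$ and $1.41$. The earlier bound is not tight for any $M\ge2$, and the exact value is now known for two MVNOs. The upper bounds concern the NE itself, so they apply to the limit point of both algorithms in [1]. We have not determined $\mathcal P(M)$ for $M\ge3$, nor its supremum over $M$.

## Appendix

### A. Proof of Proposition 4 (Deficit bound)

We use two sets of constants, listed in Table II. All decimals in Tables II and III are exact.

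**Table II. Constants**

| Type | $k$ | $\sigma$ | $\alpha$ | $\beta$ | $\nu$ | $\tau$ |
|---|---|---|---|---|---|---|
| I | 1 | 1 | 0.14 | 0.82 | 0.075 | 0.6 |
| II | 1.4 | 0 | 0.087 | 0.7 | 0.024 | 0.4 |

Both rows satisfy $\nu\le\alpha\le\kappa$, together with

$$\frac\nu\tau\le\frac18,\qquad\Big(\beta-\frac\tau2\Big)\frac\nu\tau\le\alpha-\nu,\qquad\frac{(\beta-13\tau/18)^2}{4\beta-2\tau}\le0.09. \tag{7}$$

**Lemma 8.** *Fix a row of Table II. Let $x\ge z>0$ and $u,V\ge0$. Put $G=x-z$ and $L=1-\sigma x$. Suppose that $L>0$ and*

$$\frac{LG}2+\frac{G^2}4\ge\frac{L^2}{32}+(u+kx)G+V. \tag{8}$$

*(a) Then $z\le\alpha-\beta u$.*

*(b) Let $s=s_1+s_2$ with $s_1,s_2\ge0$. Suppose also that one of the following holds:*

$$V\ge(s+kx)(x-\alpha+\beta s)^+, \tag{9}$$

$$V\ge(s_1+kx)(x-\alpha+\beta s_1)^++(s_2+kx)\Big(x-\nu+\tau s_1+\frac{\tau s_2}2\Big)^+. \tag{10}$$

*Then $z\le\nu-\tau(s+u/2)$.*

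*Proof:* Let $\bar z$ denote the claimed bound. The hypotheses survive when $u,s_1,s_2$ decrease. If $\bar z<0$, we may decrease them until $\bar z=0$, and the claim then contradicts $z>0$. So it suffices to treat $\bar z\ge0$. Thus $u<1$ in (a), and $s+u/2\le\nu/\tau$ in (b).

We first show that in case (b)

$$V\ge(s+kx)D-0.09s^2,\qquad D=x-\alpha+\beta s. \tag{11}$$

This is clear under (9), so assume (10). Since $0.06/2+0.06^2/4<1/32$, inequality (8) gives $x\ge G\ge0.06L\ge0.06(1-x)$. Hence $kx\ge1/18\ge4s/9$. By (7),
$$x-\nu+\tau s_1+\frac{\tau s_2}2-D=\alpha-\nu-\Big(\beta-\frac\tau2\Big)s+\frac{\tau s_1}2\ge\frac{\tau s_1}2.$$
Consequently,

$$\begin{aligned}V&\ge s_1(D-\beta s_2)+(s_2+kx)(D+\tau s_1/2)\\&\ge(s+kx)D-s_1\big[(\beta-\tau/2)(s-s_1)-2\tau s/9\big].\end{aligned}$$

The subtracted term is at most $(\beta-13\tau/18)^2s^2/(4\beta-2\tau)$, its maximum over $s_1$. So (7) gives (11).

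Now let $f(t)=Lt/2+t^2/4-L^2/32-(u+kx)t-V$. This function is convex and $f(G)\ge0>f(0)$, so $f(t)\ge0$ for all $t\ge G$. It therefore suffices to prove $f(x-\bar z)<0$, which forces $x-\bar z<G$, that is, $z<\bar z$. Expanding,

$$-f(x-\bar z)=A_0x^2-b_0x+c_0+V,$$

where

$$A_0=k-\frac14+\frac{17\sigma}{32},\qquad b_0=\frac12+\frac\sigma{16}+\Big(k-\frac{1-\sigma}2\Big)\bar z-u,\qquad c_0=\frac1{32}+\frac{\bar z}2-\frac{\bar z^2}4-u\bar z.$$

Use $V\ge0$ in case (a) and (11) in case (b). This gives $-f(x-\bar z)\ge Ax^2-bx+c$, with the coefficients in Table III.

**Table III. Coefficients**

| Case | $A$ | $b$ | $c$ |
|---|---|---|---|
| I(a) | $41/32$ | $0.7025-1.82u$ | $0.09635-0.4926u+0.6519u^2$ |
| II(a) | $1.15$ | $0.5783-1.63u$ | $0.07285775-0.40655u+0.5775u^2$ |
| I(b) | $73/32$ | $0.7775-2.42s-1.3u$ | $0.06734375-0.4175s-0.21375u+0.64s^2+0.51su+0.2775u^2$ |
| II(b) | $2.55$ | $0.6434-2.34s-1.18u$ | $0.043106-0.2822s-0.1216u+0.57s^2+0.36su+0.19u^2$ |

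It remains to check that $\Delta=4Ac-b^2$ is positive. We round each coefficient of $\Delta$ down.

- **I(a):** $\Delta\ge0.0002+0.032u+0.028u^2>0$.
- **II(a):** $\Delta\ge0.0007+0.015u-0.0004u^2>0$, since $u<1$.
- **I(b):** $\Delta\ge0.01-0.047s+0.071u-0.017s^2-1.64su+0.84u^2$. Use $s\le1/8-u/2$ in the mixed term and $s\le1/8$ elsewhere. Then $\Delta\ge0.0038-0.134u+1.66u^2$, which exceeds $0.001$ for all $u$.
- **II(b):** $\Delta\ge0.025+0.13s+0.27u+0.33s^2-1.86su+0.54u^2>0$, since $s\le0.06$. ∎

*Proof of Proposition 4:* Fix $r$ with $\ell_r>0$. Relations (3), (4) and (6) are homogeneous, so we rescale to $\ell_r=1$. Write $u_m=u_{m,r}$ and $d_m=-e_{m,r}$, and call $m$ a *debtor* if $u_m>0$ and $d_m>0$.

For each debtor choose an *anchor*, namely an RRH $q$ with $\mu_m=h_q+\eta_{m,q}$. The debtor has type I if $p_q\ge p_r$, and type II otherwise. We treat the two types separately, each with its row of Table II. List the debtors of type I by nondecreasing weight, and those of type II by nonincreasing weight. Relabel the list under consideration as $1,\dots,J$, and put $S_j=u_1+\dots+u_j$.

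We prove by induction on $j$ that

$$d_j\le\theta_j-\psi_j,\qquad(\theta_j,\psi_j)=\begin{cases}(\alpha,\ \beta u_1),&j=1,\\(\nu,\ \tau(S_{j-1}+u_j/2)),&j\ge2.\end{cases} \tag{12}$$

*1) Passing to the anchor.* Let $q$ be the anchor of $j$, and put $g=h_q-\ell_q\ge0$. By (4),

$$e_{j,q}=g+\kappa\eta_{j,q}. \tag{13}$$

Define $a_i=1-\ell_q-\pi_i(p_q-p_r)$ and $a=a_j$. The order of the list gives $a_i\ge a$ for $i\le j$. Since $w_{i,r}=1+u_i$, relations (3) and (4) give $u_{i,q}\ge u_i+a_i$ and $e_{i,q}=-d_i+\gamma a_i+\kappa(1-\ell_q)$. Hence, for $i\le j$,

$$u_{i,q}\ge u_i+a,\qquad e_{i,q}\ge-d_i+\gamma a+\kappa(1-\ell_q), \tag{14}$$

and the second inequality is an equality for $i=j$. Moreover, (6) at $q$ implies

$$\frac{\ell_qg}2+\frac{g^2}4\ge\frac{\ell_q^2}{32}+\sum_{i\le j}u_{i,q}e_{i,q}^+. \tag{15}$$

*2) Rescaling.* We find $\Lambda>0$ and $x\ge z>0$ such that

$$\begin{gathered}\ell_q=\Lambda(1-\sigma x)>0,\qquad a\ge k\Lambda x,\qquad g\le\Lambda(x-z)\le e_{j,q},\\ e_{i,q}\ge\Lambda(x-\theta_i)+\psi_i\ \ (i<j),\qquad d_j-\theta_j\le\Lambda(z-\theta_j).\end{gathered} \tag{16}$$

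*Type I.* Put $\Lambda=\ell_q+a$. Then $0\le1-\Lambda=\pi_j(p_q-p_r)\le\eta_{j,q}$, and (14) reads
$$e_{i,q}\ge a-d_i+\kappa(1-\Lambda).$$
The case $i=j$ and (13) give $0\le g\le a-d_j\le e_{j,q}$. In particular $a>0$, so $\ell_q\ge u_{j,q}>0$ and $\Lambda>0$. For $i<j$, the induction hypothesis and $\theta_i\le\kappa$ give $e_{i,q}\ge a-\theta_i\Lambda+\psi_i$. Thus (16) holds with $x=a/\Lambda$ and $z=d_j/\Lambda$.

*Type II.* Put $\Lambda=\ell_q$, which is at least $1$ by Proposition 1. Define $x$ and $z$ by
$$\Lambda x=\gamma a-(\kappa-\theta_j)(\Lambda-1),\qquad\Lambda z=d_j+\theta_j(\Lambda-1).$$
Then $\Lambda(x-z)=e_{j,q}\ge g\ge0$, so $x\ge z>0$. Also $a\ge\Lambda x/\gamma\ge1.4\Lambda x$. For $i<j$ we have $\theta_j\le\theta_i$, so (14) and the induction hypothesis give
$$e_{i,q}\ge\Lambda x-\theta_j(\Lambda-1)-\theta_i+\psi_i\ge\Lambda(x-\theta_i)+\psi_i.$$
The last relation in (16) holds with equality.

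*3) The inductive step.* Insert (14) and (16) into (15) and divide by $\Lambda^2$. The left side of (15) increases with $g\ge0$, so we obtain (8) with $u=u_j/\Lambda$ and

$$V=\sum_{i<j}\Big(\frac{u_i}\Lambda+kx\Big)\Big(x-\theta_i+\frac{\psi_i}\Lambda\Big)^+.$$

For $j=1$, apply Lemma 8(a). For $j=2$, condition (9) holds with $s=u_1/\Lambda$.

For $j\ge3$, put $s_1=u_1/\Lambda$ and $s_2=(S_{j-1}-u_1)/\Lambda$. The mean of $\psi_i/\Lambda$ over $2\le i<j$, weighted by $u_i$, is $\tau(s_1+s_2/2)$. Apply Jensen's inequality to the terms with factor $u_i/\Lambda$. Among the terms with factor $kx$ and $i\ge2$, keep only the largest. This gives (10).

In every case Lemma 8 yields $z\le\theta_j-\psi_j/\Lambda$. The last relation in (16) then proves (12).

*4) Summation.* By (12),

$$\begin{aligned}\sum_ju_jd_j&\le u_1(\alpha-\beta u_1)+\int_{u_1}^{S_J}(\nu-\tau t)\,dt\\&\le u_1(\alpha-\beta u_1)+\frac{(\nu-\tau u_1)^2}{2\tau}\le\frac{\nu^2}{2\tau}+\frac{(\alpha-\nu)^2}{4\beta-2\tau}.\end{aligned}$$

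The last expression equals $0.00671875$ for type I and $0.0027045$ for type II. The sum of these is less than $0.0095$. ∎

### B. Proof of Theorem 6 (Fixed $M$)

*Proof:* Both upper bounds use the same certificate. Let $\gamma\ge1/2$ and $0\le\theta\le\kappa$. Put $\lambda'=\max_{m<M}\lambda_m$ and $W_r=\max_{m<M}w_{m,r}^+$, and choose

$$\mu_m=\lambda_m\ \ (m<M),\qquad\mu_M=\gamma\lambda_M+\theta\lambda',\qquad h_r=\max\{W_r,\ \gamma w_{M,r}+\theta W_r\}.$$

Since $\pi_M$ is the largest weight, $\lambda'-\eta_{M,r}\le W_r\le\lambda'$. It follows that $\mu_m\le h_r+\eta_{m,r}$ for all $m$, and that

$$e_{m,r}\ge w_{m,r}-\ell_r\ \ (m<M),\qquad e_{M,r}\ge\gamma w_{M,r}+\theta W_r-\ell_r. \tag{17}$$

If $\ell_r=0$, then $h_r=0$ and (5) holds. Suppose next that only MVNO $M$ uses $r$, and scale to $\ell_r=1$. Then $w_{M,r}=2$ and $W_r\le1$, so $h_r\in[2\gamma,2]$ and $e_{M,r}\ge h_r-1$. Condition (5) follows from $h_r-h_r^2/4\ge2\gamma-\gamma^2\ge\gamma$. It remains to treat RRHs used by some $m<M$. We omit the index $r$.

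*1) Part (i).* Take $\theta=\kappa$ and scale to $\ell=1$. Let $y=u_M$, $U=\max_{m<M}u_m$ and $z=\gamma y+\kappa U$. Then $W=1+U$ and $w_M\le1+y$, with equality if $y>0$. By (17), it suffices to have

$$F:=\kappa+\sum_{m<M}u_m^2+yz-\frac{(1+\max\{U,z\})^2}4\ge0.$$

We show that $F>0$ on the whole simplex $\{u\ge0:\sum_m u_m=1\}$ when $\kappa=(M-1)/(3M+1)$, which corresponds to (1). By compactness, $F\ge0$ then also holds for a slightly smaller $\kappa$, and (i) follows.

Let $\hat u=\max_mu_m$. By the Cauchy–Schwarz inequality,

$$F_0:=\kappa+\sum_mu_m^2-\frac{(1+\hat u)^2}4\ \ge\ \kappa+\hat u^2+\frac{(1-\hat u)^2}{M-1}-\frac{(1+\hat u)^2}4=\frac{(\hat u-1+2\kappa)^2}{4\kappa}.$$

So $F_0$ vanishes only when one share is $(M+3)/(3M+1)$ and all others are $2/(3M+1)$.

If $y\le U$, then $F=F_0+\kappa y(U-y)$. The second term is nonnegative, and it is positive whenever $F_0=0$.

If $y>U$, put $d=y-z\in(0,\kappa]$. Then $F=F_0+d(2-2y-d)/4$, which is positive if $d<2(1-y)$. Otherwise $1-y\le\kappa/2$, so $F_0\ge9\kappa/16>d^2/4$, and again $F>0$.

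*2) Part (ii), upper bound.* Put

$$\gamma=\frac1{1+5y_0^2},\qquad\theta=\frac12-\frac52\gamma y_0,\qquad v_0=\frac{1+\gamma}2-\gamma y_0.$$

Numerically, $\gamma\approx0.8664$, $\theta\approx0.1197<\kappa$ and $v_0\approx0.7811$. The quartic equation for $y_0$ is equivalent to $v_0^2+9\gamma/20=1$.

Scale to $w_1=1$ and let $y=u_2$. Then $u_1=(1-y)/2$, $\ell=(1+y)/2$ and $w_2\le(1+3y)/2$, with equality if $y>0$. Define

$$v(y)=\frac{\gamma(1+3y)}2+\theta=v_0+\frac{3\gamma}2(y-y_0),$$

$$Q(y)=u_1+y\,v(y)-\gamma\ell^2=\frac{1+5\gamma(y-y_0)^2}4.$$

By (17), condition (5) follows from $4Q(y)\ge\max\{1,v(y)^2\}$. The bound $4Q\ge1$ is clear, with equality at $y_0$. The Cauchy–Schwarz inequality gives

$$v(y)^2\le\Big(v_0^2+\frac{9\gamma}{20}\Big)\big(1+5\gamma(y-y_0)^2\big)=4Q(y),$$

with equality at $y_1=y_0+0.3/v_0\approx0.5597$. Hence $\mathcal P(2)\le1/\gamma$.

*3) Part (ii), lower bound.* Let $v_1=v(y_1)\approx1.2803$ and $N=(v_1/2-y_1)/y_0\approx0.458$. Take RRHs $0,1,2$ with prices $(1/\varepsilon,1,0)$ and capacities $(1/\varepsilon,N,1)$. Prescribe

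$$\lambda_1=1,\qquad\pi_1=\varepsilon,\qquad\lambda_2=\frac{1+3y_1}2,\qquad\pi_2=\frac{3(y_1-y_0)}2.$$

For small $\varepsilon$, RRH 0 is empty at the NE. As $\varepsilon\to0$, the shares on RRHs 1 and 2 tend to $((1-y)/2,\,y)$ with $y=y_0$ and $y=y_1$, respectively. In the limit, $n_2=Ny_0+y_1=v_1/2$ and $n_1\approx0.409>N/2$.

Now place all of MVNO 2 on RRH 2. Place $N/2$ users of MVNO 1 on RRH 1 and the rest on RRH 0. The cost of this profile tends to
$$C'=n_1-\frac N4+\frac{v_1^2}4=n_1+v_1n_2-\frac N4-\frac{v_1^2}4.$$
Since $v_1-\gamma\pi_2=v(y_0)$, in the limit

$$C'-\gamma C^{\rm NE}=N\Big(Q(y_0)-\frac14\Big)+\Big(Q(y_1)-\frac{v_1^2}4\Big)=0.$$

Hence $\mathcal P(2)\ge1/\gamma$. ∎

### C. Proof of Theorem 7 (The PoA can exceed 4/3)

*Proof:* Let $K\ge20$ be an integer and $\varepsilon=1/K$. Take RRHs $0,1,2$ with prices $(K+1.65,\,1,\,0)$ and capacities $(K,\,1,\,3/8)$. Table IV lists $2K+2$ MVNOs, whose demands are $n_m=u_{m,1}+\frac38u_{m,2}$.

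**Table IV. The Lower-Bound Instance**

| Class | Number | $\pi_m$ | $\lambda_m$ | $u_{m,1}$ | $u_{m,2}$ |
|---|---|---|---|---|---|
| S | $K$ | $\varepsilon$ | $1+1.65\varepsilon$ | $0.65\varepsilon$ | $0$ |
| A | $1$ | $2\varepsilon$ | $1.28$ | $0.28-2\varepsilon$ | $0.155$ |
| T | $K$ | $0.125+0.5\varepsilon$ | $1.125+0.5\varepsilon$ | $0$ | $0.5\varepsilon$ |
| B | $1$ | $0.525-2\varepsilon$ | $1.595$ | $0.07+2\varepsilon$ | $0.47$ |

With RRH 0 empty, the congestion levels are $(0,\,1,\,1.125)$ and (3) holds. So this profile is the NE. As $K\to\infty$,

$$C^{\rm NE}\to1+\tfrac38(1.125)^2+0.07\cdot0.525=1.511359375.$$

Now place class S on RRH 0, classes A and T on RRH 1, and class B on RRH 2. The loads tend to $0.65$, $0.525625$ and $0.24625$, and class T has total demand $0.1875$. The cost of this profile tends to

$$0.65+0.525625^2+0.1875\cdot0.125+\tfrac83(0.24625)^2<1.111424.$$

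For large $K$, the ratio of the two costs therefore exceeds $1.3598$. ∎
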